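\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\Reals}{\mathbb R}
\newcommand{\sG}{\mathscr G}
\newcommand{\sA}{\mathcal A}
\newcommand{\sE}{\mathcal E}
\newcommand{\sF}{\mathcal F}
\newcommand{\sH}{\mathcal H}
\newcommand{\sL}{\mathcal L}
\newcommand{\sQ}{\mathcal Q}
\newcommand{\Ghat}{\widehat G}
\newcommand{\Risk}{\operatorname{Risk}_N}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Normal}{\operatorname{Normal}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Sharp Limits of Adaptation to the Population\\ in Bayesian Distribution Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
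\maketitle

\begin{abstract}
The difficulty of distribution regression depends on the population of groups. Over sparse additive $\alpha$-H\"older functionals of interaction order $d$, the minimax risk $r$ of a given population ranges from $1/N$ to the worst-case value $R=N^{-2\alpha/(2\alpha+d)}$. We determine how closely a posterior distribution can follow $r$. For $0<\alpha\le1$, the fractional DistBART posterior attains $R^{1-\gamma}r^{\gamma}$ on every population, up to logarithms, where $\gamma=\min\{1/2,\,2\alpha/(2\alpha+d)\}$. We prove that no prior on linear functionals can guarantee more. Thus every prior chosen before the groups are seen is polynomially suboptimal on some population, and DistBART is as adaptive as such a prior can be. Over balls of bounded tree variation the gap disappears: one DistBART prior is minimax for all populations simultaneously, up to a single logarithm, and we quantify its advantage over fixed kernels on each of them. The upper bounds cover the random-tree horseshoe algorithm used in practice, and the result for variation balls also covers nonlinear DistBART.
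\end{abstract}

\section{Introduction}

In distribution regression we observe outcomes $Y_i=f_0(G_i)+\varepsilon_i$ for $i=1,\dots,N$. The predictors $G_i$ are probability distributions, or \emph{groups}, drawn from a \emph{population} $\sG$ and usually seen through samples. \citet{linero2026} proposed DistBART, which takes $f$ to be a linear functional $f_\psi(G)=\int\psi\,dG$ and gives $\psi$ a Bayesian additive regression trees (BART) prior. When the true $\psi$ is a sum of $\alpha$-H\"older functions of $d$ variables each, they show that the squared error of the fractional posterior is at most $R_N=N^{-2\alpha/(2\alpha+d)}$ up to logarithms, and they describe this rate as near-minimax.

The rate $R_N$ is minimax when every group is a uniformly located point mass, that is, in ordinary regression. Real groups, such as electoral districts, overlap heavily. Averaging over such a group hides most of the detail in $\psi$, and the best attainable risk can be as small as $1/N$. An analyst faces one population, so the useful question is whether the posterior is near-minimax \emph{for that population}. This is also the question raised by the view of DistBART as a kernel method whose kernel is learned: does it learn the right one?

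Our contributions are as follows.
\begin{itemize}
\item We answer the question for sparse additive H\"older functionals (Theorem~\ref{thm:holder}). On every population with minimax risk at most $r$, DistBART attains $R_N^{1-\gamma}r^\gamma$ up to logarithms, where $\gamma=\min\{1/2,2\alpha/(2\alpha+d)\}$. A matching lower bound holds for \emph{every} prior on $\psi$. For Lipschitz pairwise interactions, for example, the earlier guarantee is $N^{-1/2}$. On populations where $N^{-1}$ is attainable, DistBART achieves $N^{-3/4}$, and no prior achieves a better exponent on all of them.
\item Over balls of bounded tree variation, we show that DistBART is within one logarithm of the minimax risk of every population (Theorem~\ref{thm:variation}). The prior does not use the population or the relevant variables.
\item For every population, we identify the best risk of a fixed kernel on these balls and compare it with that of DistBART (Theorem~\ref{thm:kernel}).
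\item Our condition on the prior holds for the random-tree horseshoe procedure and for the nonlinear procedure of \citet{linero2026}, neither of which was analyzed there (Proposition~\ref{prop:priors}).
\end{itemize}

\section{Background}

\subsection{Distribution Regression and Its Risk}

Write $\|f\|^2=\int f(G)^2\,\sG(dG)$. The minimax risk of a population $\sG$ over a class $\sF$ of functionals is
\[
 r_N(\sF,\sG)=\inf_{\widehat f}\ \sup_{f_0\in\sF}\E\|\widehat f-f_0\|^2 .
\]
The infimum is over estimators that know $\sF$ and $\sG$ and observe the pairs $(G_i,Y_i)$ exactly.

The posterior sees only the empirical distributions $\Ghat_i$ of $M$ draws from each $G_i$. We allow $M=\infty$, meaning $\Ghat_i=G_i$. For a prior $\Pi$ and $0<\eta\le1$, let
\[
 \Pi_N(df)\propto\exp\Big\{-\frac\eta2\sum_{i=1}^N\big(Y_i-f(\Ghat_i)\big)^2\Big\}\,\Pi(df).
\]
We measure contraction by the error of a posterior draw on a new group,
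\[
 \Risk(\Pi,f_0,\sG)=\E\int\big\{[f(\Ghat_{N+1})]_B-f_0(G_{N+1})\big\}^2\,\Pi_N(df),
\]
where $B\ge1$ is a bound on $|f_0|$ and $[\cdot]_B$ clips a prediction to $[-B,B]$. The prior and likelihood are not truncated.

\paragraph{Rates for Kernel and Tree Methods}
\citet{szabo2016} and \citet{bachoc2023} give rates for kernel ridge regression on distributions under source and eigenvalue conditions relative to a fixed kernel. In functional linear regression, regularity of the covariate is known to speed up prediction \citep{crambes2009,yan2026}. The BART rates of \citet{rockova2020} and \citet{linero2018} are governed by smoothness and sparsity. \citet{mccartan2026} obtain minimax rates for random tree features in ordinary regression with a design density bounded above and below.

\paragraph{Optimality for a Given Design}
The closest positive result is due to \citet{zhang2013}. For linear regression over an $\ell_1$ ball, he characterizes the minimax risk of every fixed design matrix by Kolmogorov widths, up to a logarithm. His estimator uses a projection optimized for that matrix. \citet{gao2020} obtain optimal prediction rates in sparse regression with a prior that depends on the design. The priors studied here do not depend on the groups.

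\paragraph{Lower Bounds for Posteriors}
\citet{castillo2008} bounds the contraction rates of Gaussian process priors from below by comparing prior masses, an idea that we also use. \citet{hoffmann2015} give limits, valid for all priors, on adaptive concentration in general losses. \citet{robins1997} and \citet{ritov2014} show that procedures which ignore ancillary design information can fail to estimate a scalar parameter. Theorem~\ref{thm:holder}(b) is a phenomenon of this last kind. It occurs in the prediction loss of the likelihood itself, and we find its exact exponent.

\subsection{DistBART Priors}\label{sec:priors}

We use the tree prior of \citet{chipman2010}. A node of depth $k$ splits with probability $a_1(1+k)^{-a_2}$, where $0<a_1<1$ and $a_2>0$. The splitting variable is uniform, and the cutpoint is uniform on the range available at the node. We consider three priors built from it.

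\begin{description}
\item[Sum of trees.] The function $\psi$ is a sum of $T$ independent trees, with $\Pi(T=t)\ge e^{-Ct}$ for $t\ge1$. The leaf values are independent $\Normal(0,\sigma_\mu^2/T)$ given $\sigma_\mu$, which has a half-Cauchy prior.
\item[Random trees with a horseshoe.] A pool of $T_0$ trees is drawn once and held fixed. If its leaves are $A_1,\dots,A_p$, then $f(G)=\sum_j\beta_jG(A_j)$, where $\beta_j\sim\Normal(0,\lambda_0^2\lambda_j^2)$ and $\lambda_0,\dots,\lambda_p$ are independent standard half-Cauchy variables \citep{carvalho2010}.
\item[Nonlinear DistBART.] With the same pool, $f$ is a sum of trees in the variables $G(A_1),\dots,G(A_p)$. These outer trees have the first prior, except that cutpoints are uniform on $[0,1]$ and each rule $1(z\le c)$ is replaced by $F\{(c-z)/\tau\}$. Here $F$ is the logistic function and $\tau>0$ is fixed.
\end{description}
The last two correspond to the two options in Algorithm~2 of \citet{linero2026}.

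\section{Concentration on a Given Population}

An \emph{orthant} is a set $O=\{x\in[0,1]^P:x_j\le c_j\text{ for }j\in\boldsymbol k\}$ with $|\boldsymbol k|\le d$ and $c_j\in[0,1]$. The \emph{linear features} are the functionals $G\mapsto G(O)$. The \emph{nonlinear features} are the products of at most $d$ factors $F\{(c-G(O))/\tau\}$ with $c\in[0,1]$. We write $\Phi$ for either family.

Constants $c,C$ may depend on $\alpha,d,B,\eta$, the number $S$ of additive components, and the fixed hyperparameters of the prior under study. They never depend on $N\ge2$, $M$, $P$ or $\sG$.

\begin{assumption}[Model]\label{ass:model}
The groups are independent draws from $\sG$, and the errors are independent $\Normal(0,1)$ variables, independent of the groups and their samples. The pooled distribution $\bar G=\E G$ on $[0,1]^P$ has uniform univariate marginals.
\end{assumption}

Assumption~\ref{ass:model} is in force throughout. The condition on marginals is a normalization, namely the population version of the percentile transformation that DistBART applies to each covariate. We assume nothing about densities, smoothness or dependence within groups.

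\begin{assumption}[Thickness at Short Expansions]\label{ass:thick}
For every $g=\sum_{k=1}^K\beta_k\phi_k$ with $1\le K\le N$, $\phi_k\in\Phi$ and $|\beta_k|\le N^4$,
\[
 \Pi\big(f:\E\{f(\Ghat)-g(\Ghat)\}^2\le1/N\big)\ge e^{-CK\log(NP)} .
\]
\end{assumption}

\begin{proposition}\label{prop:priors}
The sum-of-trees prior satisfies Assumption~\ref{ass:thick} for the linear features, simultaneously for all $\sG$ and $M$. There is a constant $a$ such that, if $(NP)^a\le T_0\le(NP)^{a'}$ for a fixed $a'$, then with probability at least $1-2/N$ over the pool the same holds for the horseshoe prior, and for nonlinear DistBART with the nonlinear features.
\end{proposition}

The exceptional pools add at most $8B^2/N$ to the risk. Our upper bounds therefore also hold on average over the pool.

\subsection{Sparse Additive H\"older Functionals}

For $0<\alpha\le1$, let $H^\alpha$ be the set of functions on a unit cube with $|\psi|\le1$ and $|\psi(x)-\psi(y)|\le|x-y|_\infty^\alpha$. Fix index sets $\boldsymbol k_1,\dots,\boldsymbol k_S$ with $|\boldsymbol k_v|\le|\boldsymbol k_1|=d$, take $B\ge S$, and let
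\[
 \sH=\Big\{f_\psi:\psi(x)=\sum_{v=1}^S\psi_v(x_{\boldsymbol k_v}),\ \psi_v\in H^\alpha\Big\}.
\]
Define
\[
 R_N=N^{-2\alpha/(2\alpha+d)},\qquad
 \gamma=\min\Big\{\frac12,\frac{2\alpha}{2\alpha+d}\Big\},\qquad
 \rho_N(r)=R_N^{1-\gamma}\,r^{\gamma}.
\]

\begin{theorem}\label{thm:holder}
There are constants $c,C>0$ such that the following hold whenever $C/N\le r\le R_N$.
\begin{enumerate}
\item[(a)] Let $\Pi$ satisfy Assumption~\ref{ass:thick} for the linear features, and let $0<\eta<1$ and $M\ge1/r$. For every population with $r_N(\sH,\sG)\le r$,
\[
 \sup_{f_0\in\sH}\Risk(\Pi,f_0,\sG)\le C\rho_N(r)\,\log N\,\log(NP).
\]
\item[(b)] Let $\Pi$ be any prior on functionals $f_\psi$ with $\psi$ integrable, and let $0<\eta\le1$ and $M=\infty$. There are a population with $\bar G$ uniform and $r_N(\sH,\sG)\le r$, and an $f_0\in\sH$, such that
\[
 \Risk(\Pi,f_0,\sG)\ge c\,\rho_N(r)/\log^3N .
\]
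The constants in this part depend only on $(\alpha,d,S)$. If $\alpha\ge d/2$, the logarithm can be omitted.
\end{enumerate}
\end{theorem}

Together, the two parts give, up to logarithms,
\[
 \inf_{\Pi}\ \sup_{\sG:\,r_N(\sH,\sG)\le r}\ \sup_{f_0\in\sH}\Risk(\Pi,f_0,\sG)\asymp\rho_N(r),
\]
where the infimum is over priors on linear functionals. One DistBART prior attains it for all $r$, all $\alpha\le1$ and all index sets. For $\alpha\ge d/2$, the answer is the geometric mean of the population's own rate and the worst-case rate.

\paragraph{Remark on the Scope of the Lower Bound}
The prior in (b) may depend on $N$, $r$, $\alpha$, the index sets and $\bar G$. The bound covers ordinary posteriors, Gaussian process priors on $\psi$ with arbitrary hyperpriors on the kernel, and hierarchical models in which $\psi$ and $\sG$ are independent a priori. The gap is not caused by the benchmark's knowledge of $\sG$: a single estimator has risk at most $r$ on all the populations used in the proof.

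\paragraph{Remark on the Mechanism}
The hard populations mix two kinds of groups. The first kind vary along one fine pattern, which $\psi$ must follow. The second kind vary in many unrelated directions and penalize any other roughness in $\psi$. An estimator can read the pattern from the groups. A prior fixed in advance cannot put enough mass on functions that follow it and are otherwise flat. The upper bound uses the positivity of the groups to show that no population can penalize roughness more heavily than these do.

\subsection{Functionals of Bounded Tree Variation}

For a nonempty $\Phi_0\subset\Phi$ and $0<V\le B$, let $\sF=\sF(\Phi_0,V)$ be the closure in $L_2(\sG)$ of
\[
 \Big\{\sum_k\beta_k\phi_k:\ \phi_k\in\Phi_0,\ \sum_k|\beta_k|\le V\Big\}.
\]
With linear features, these are the balls in which the additive components of $\psi$ have bounded Hardy--Krause variation. They accommodate bounded monotone main effects and forests of depth at most $d$. With nonlinear features, they consist of sums of nonlinear functionals of low-dimensional marginals.

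\begin{theorem}\label{thm:variation}
Let $\Pi$ satisfy Assumption~\ref{ass:thick} and let $0<\eta<1$. For every population $\sG$, every $M$ and every $\sF=\sF(\Phi_0,V)$,
\[
 \sup_{f_0\in\sF}\Risk(\Pi,f_0,\sG)\le C\log(NP)\Big\{r_N(\sF,\sG)+\frac1N\Big\}+\frac CM .
\]
\end{theorem}

This is consistent with Theorem~\ref{thm:holder}(b). A H\"older ball may lie inside a variation ball, but it can then have a much smaller minimax risk on the same population.

\subsection{The Value of Learning the Kernel}

Let $w_m=\inf_{\dim E\le m}\sup_{f\in\sF}\dist(f,E)$ be the Kolmogorov widths of $\sF$ in $L_2(\sG)$. Call an estimator \emph{linear} if it has the form $\sum_iY_ih_i$, where the functionals $h_i$ may depend on $\sG$, the groups and their samples, but not on the outcomes. This includes kernel ridge regression with any mean embedding or Wasserstein kernel, provided that it is not tuned using the outcomes. Let $r_N^{\rm lin}$ be the minimax risk among linear estimators.

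\begin{theorem}\label{thm:kernel}
For every population and every $\sF=\sF(\Phi_0,V)$, put
\[
 \Delta_N=\min_{m\ge1}\Big\{\frac mN+\frac{w_m^2}{m}\Big\},\qquad
 \Delta_N^{\rm lin}=\min_{m\ge1}\Big\{\frac mN+w_m^2\Big\}.
\]
Then
\[
 c\Delta_N\le r_N+\frac1N\le C\Delta_N\log(NP),\qquad
 c\Delta_N^{\rm lin}\le r_N^{\rm lin}+\frac1N\le C\Delta_N^{\rm lin}.
\]
Under the conditions of Theorem~\ref{thm:variation}, the posterior risk is at most $C\{\Delta_N\log(NP)+1/M\}$.
\end{theorem}

The formula for $r_N$ is a random-design counterpart of that of \citet{zhang2013}. The comparison shows that learning the kernel divides the approximation error by $m$, whatever the population. If $w_m\asymp m^{-\nu}$, the best fixed kernel cannot beat $N^{-2\nu/(2\nu+1)}$, while DistBART attains $N^{-(2\nu+1)/(2\nu+2)}$ up to a logarithm when $M$ is large.

For example, take $P=d=1$ and all linear features. Point masses have $\nu=1/2$, and we recover the rates $N^{-1/2}$ and $N^{-2/3}$ of \citet{donoho1998}. If the groups have uniformly bounded densities, then $w_m\le C/m$ and DistBART attains $N^{-3/4}\log N$. For Gaussian location families with bounded means, the widths decay exponentially, and both rates are $1/N$ up to logarithms.

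\section{Discussion}

\paragraph{Limitations}
As in the theory of \citet{linero2026}, the upper bounds use $\eta<1$ and a known error variance. They make no correction for sampling within groups. The pool in Proposition~\ref{prop:priors} has polynomial size, but the exponent in our proof is far larger than is practical. Theorem~\ref{thm:holder} is restricted to $\alpha\le1$. Its lower bound concerns the posterior distribution under priors on linear functionals. It does not exclude faster rates for point summaries such as the posterior mean.

\paragraph{Extensions}
Theorem~\ref{thm:holder} shows that no choice of a fixed prior on $\psi$ can improve the exponent guaranteed by DistBART. Within the linear model, a better posterior must use the joint variation of the observed groups, for instance by concentrating the leaf values on the leading principal components of the tree features. It would be useful to have such a prior that attains $r_N(\sH,\sG)$ on every population and retains the simple computations of DistBART.

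\appendix

\section{Proof of Theorem~\ref{thm:holder}(a)}\label{app:upper}

All of our upper bounds rest on three lemmas, which we prove in Appendix~\ref{app:lemmas}. The first is a standard inequality for fractional posteriors (cf.\ \citealp{bhattacharya2019}).

\begin{lemma}\label{lem:post}
Let $0<\eta<1$ and $|f_0|\le B$. If $\Pi$ satisfies Assumption~\ref{ass:thick}, then for every combination $g$ of $K\ge1$ features with coefficients bounded by $N^4$,
\[
 \Risk(\Pi,f_0,\sG)\le C\Big[\E\{g(\Ghat)-f_0(G)\}^2+\frac{K\log(NP)}N\Big].
\]
\end{lemma}

\begin{lemma}\label{lem:vt}
Let $a_1,\dots,a_K$ be bounded functionals with Gram matrix $\Gamma$ in $L_2(\sG)$. If $\sum_ku_ka_k\in\sF$ for all $u\in[-1,1]^K$, then
\[
 \tr\{\Gamma(\Gamma+\pi^2N^{-1}I)^{-1}\}\le N\,r_N(\sF,\sG).
\]
\end{lemma}

\begin{lemma}\label{lem:sparse}
Let $\sA$ be a nonempty bounded subset of a Hilbert space, and let $f$ lie in its closed absolutely convex hull.
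\begin{enumerate}
\item[(i)] Let $\lambda>0$. Suppose that the Gram matrix of every $K$-tuple from $\sA$, with repetitions allowed, satisfies $\tr\{\Gamma(\Gamma+\lambda I)^{-1}\}\le K/2$. Then $\sA$ lies within distance $\sqrt{2\lambda}$ of a subspace of dimension less than $K$. Moreover, there is a combination $g$ of at most $2K$ elements of $\sA$, with coefficients of $\ell_1$ norm at most $3$, such that $\|f-g\|^2\le3\lambda/K$.
\item[(ii)] If $\sA$ lies within distance $w>0$ of a subspace of dimension at most $m$, where $m\ge1$, then there is such a combination of at most $8m$ elements with $\|f-g\|^2\le3w^2/m$.
\end{enumerate}
\end{lemma}

Since $\Risk\le4B^2$, we may assume in the upper bounds that $N$ exceeds any given constant. Write $R=R_N$ and $\rho=\rho_N(r)$. Choose $h=2^{-J}$ with $h\le N^{-1/(2\alpha+d)}<2h$, and put $n=h^{-d}$. Then
\begin{equation}\label{eq:scales}
 cR\le h^{2\alpha}\le R,\qquad NR\le n\le CNR .
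\end{equation}

We approximate each additive component $\psi\in H^\alpha$ of the truth separately. Assume that it depends on $d$ variables, since fewer variables only reduce the counts below. In this appendix, norms and distances are those of $L_2$ under the law of $\Ghat$, and we identify $\Ghat$ with its marginal on those variables.

\subsection{A Consequence of Small Minimax Risk}

Suppose that $\sum_{k\le K}u_k\psi_k\in H^\alpha$ for all $u\in[-1,1]^K$, and let $\Gamma$ be the Gram matrix of the $f_{\psi_k}$ in $L_2(\sG)$. By Lemma~\ref{lem:vt}, at most $2Nr$ eigenvalues of $\Gamma$ exceed $\pi^2/N$, and the others sum to at most $2\pi^2r$. Replacing $G$ by $\Ghat$ adds to $\Gamma$ a positive semidefinite matrix of trace at most $M^{-1}\sup_x\sum_k\psi_k(x)^2\le r$. Hence there is a subspace $E$ with $\dim E\le2Nr$ and $\sum_k\dist(f_{\psi_k},E)^2\le21r$. By Cauchy--Schwarz,
\begin{equation}\label{eq:star}
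 \sum_{k\le K}\dist(f_{\psi_k},E)\le\sqrt{21Kr}.
\end{equation}

\subsection{Expansion in Shifted Cubes}

Extend $\psi$ to $\Reals^d$ by composing it with the projection onto $[0,1]^d$. For $0\le t<2^J$ and $j\ge0$, partition $\Reals^d$ into left-open cubes of side $2^{-j}$ with corners in $2^{-j}\mathbb Z^d+th(1,\dots,1)$. Let $\psi_{j,t}$ take on each cube the value of $\psi$ at its center, and let $\psi_{-1,t}=0$. For fixed $t$ the partitions are nested. Thus $\psi_{j,t}-\psi_{j-1,t}$ is constant on the cubes of level $j$ and is bounded by $2^{-j\alpha}$.

As $t$ varies, level $j$ has $2^{J-j}$ distinct partitions if $j\le J$, each occurring equally often. It has only one if $j\ge J$. Let $\sQ_j$ be the set of all cubes of level $j$ that meet $[0,1]^d$. Telescoping in $j$ and averaging over $t$ gives, for any $J'\ge J$,
\begin{equation}\label{eq:expansion}
 \sup_{[0,1]^d}\Big|\psi-\sum_{j\le J'}\sum_{Q\in\sQ_j}u_Q1_Q\Big|\le2^{-J'\alpha},
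 \qquad |u_Q|\le\omega_j:=2^{-j\alpha}\min(1,2^{j-J})\quad(Q\in\sQ_j).
\end{equation}
For $j\le J$ we have $|\sQ_j|\le C2^{jd}2^{J-j}\le Cn$. We also have $\omega_j\le h^\alpha$, because $\alpha\le1$.

\subsection{Control of the Coarse Levels}

Fix $j\le J$. For $Q\in\sQ_j$, put $b_Q(x)=\{1-\dist_\infty(x,Q)/h\}_+$. Let the shell $\partial Q$ be the set added to $Q$ when every face is moved outward by $h$. It is a union of cubes of level $J$, and $0\le b_Q-1_Q\le1_{\partial Q}$.

Every point lies in at most $2^{J-j}$ cubes of $\sQ_j$ and in at most $3d\cdot3^d$ of their shells. To see the latter, note that a point of a shell has a coordinate within $h$ of a face. This leaves at most $3d$ possible partitions, and in each of them the point lies in at most $3^d$ enlarged cubes.

The function $b_Q$ is $h^{-1}$-Lipschitz, and its gradient vanishes almost everywhere off $\partial Q$. So for $|v_Q|\le1$, the function $\omega_j\sum_Qv_Qb_Q$ is bounded by $C2^{-j\alpha}$ and has Lipschitz constant at most $C\omega_j/h=C2^{j(1-\alpha)}$. It therefore belongs to $CH^\alpha$. By \eqref{eq:star}, there is a subspace $E_j$ with
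\begin{equation}\label{eq:smooth}
 \dim E_j\le2Nr,\qquad \omega_j\sum_{Q\in\sQ_j}\dist(f_{b_Q},E_j)\le C\sqrt{nr}\le C\sqrt{NRr}.
\end{equation}

The next bound involves no projection, which will let us use positivity:
\begin{equation}\label{eq:Lambda}
 \Lambda:=\sum_{Q\in\sQ_J}\|\Ghat(Q)\|\le C\sqrt{Nr}.
\end{equation}
To prove it, first note that $\|\Ghat(Q)\|\le\|f_{b_Q}\|$. By \eqref{eq:smooth} with $\omega_J=h^\alpha$, the components of the $f_{b_Q}$ orthogonal to $E_J$ have norms summing to at most $C\sqrt{Nr}$. If $Z$ is a standard Gaussian vector in $E_J$, the norms of the components in $E_J$ sum to
\[
 \sqrt{\pi/2}\;\E\sum_Q|\langle Z,f_{b_Q}\rangle|
 \le\sqrt{\pi/2}\;\E\|Z\|\ \max_{\pm}\Big\|\sum_Q\pm f_{b_Q}\Big\|\le C\sqrt{\dim E_J},
\]
because $\sum_{Q\in\sQ_J}b_Q\le3^d$. This proves \eqref{eq:Lambda}.

The shells have bounded overlap, so for each $j\le J$,
\[
 \omega_j\sum_{Q\in\sQ_j}\|f_{b_Q}-\Ghat(Q)\|\le\omega_j\sum_{Q\in\sQ_j}\|\Ghat(\partial Q)\|\le Ch^\alpha\Lambda\le C\sqrt{NRr}.
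\]
Consequently \eqref{eq:smooth} also holds with $\Ghat(Q)$ in place of $f_{b_Q}$.

\subsection{Control of the Fine Levels}

For $j>J$, each $Q'\in\sQ_J$ contains $2^{(j-J)d}$ cubes of level $j$. By positivity, $\sum_{Q\subset Q'}\Ghat(Q)^2\le\Ghat(Q')^2$. Cauchy--Schwarz and \eqref{eq:Lambda} give
\begin{equation}\label{eq:fine}
 \omega_j\sum_{Q\in\sQ_j}\|\Ghat(Q)\|\le2^{-j\alpha}2^{(j-J)d/2}\Lambda\le C\sqrt{NRr}\;2^{(j-J)(d/2-\alpha)} .
\end{equation}
Choose $J'\ge J$ with $2^{J'-J}\asymp(R/r)^{1/(2\alpha+d)}$. Then
\[
 J'\le C\log N,\qquad 2^{-2J'\alpha}\le C\rho,\qquad \sqrt{Rr}\,2^{(J'-J)(d/2-\alpha)_+}\le C\rho,
\]
and \eqref{eq:expansion} involves at most $CN^2$ cubes.

\subsection{Combining the Levels}

Let $E=E_0+\dots+E_J$, so that $\dim E\le CNr\log N$. Put $e_Q=\dist(\Ghat(Q),E)+N^{-3}$. The coarse bounds, \eqref{eq:fine} and $\rho\ge r\ge1/N$ give
\[
 \sum_Q|u_Q|e_Q\le W:=C\sqrt N\,\rho\log N .
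\]
Thus $\sum_Qu_Q\Ghat(Q)$ lies in the absolutely convex hull of the functionals $(W/e_Q)\Ghat(Q)$, each of which is within $W$ of $E$.

Apply Lemma~\ref{lem:sparse}(ii) with $m=\lceil CN\rho\log N\rceil\ge\dim E$. We obtain a combination of at most $8m$ cube probabilities whose squared distance from $f_\psi$ is at most
\[
 C(W^2/m+2^{-2J'\alpha})\le C\rho\log N .
\]
Its coefficients are at most $3WN^3\le N^4$. On $[0,1]^d$, each cube indicator is a signed sum of at most $2^d$ orthant indicators.

Finally, sum over the $S$ components and use $\E\{f_0(\Ghat)-f_0(G)\}^2\le S^2/M\le S^2\rho$. This gives a combination $g$ of at most $CN\rho\log N$ linear features with $\E\{g(\Ghat)-f_0(G)\}^2\le C\rho\log N$. Lemma~\ref{lem:post} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:holder}(b)}

We construct groups on the $d$ coordinates in $\boldsymbol k_1$ and make all other coordinates independent and uniform within each group. Averaging $\psi$ over those other coordinates leaves $f_\psi$ unchanged, and it maps the representers of $\sH$ into $S\cdot H^\alpha$. We may therefore work on $[0,1]^d$.

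\subsection{Construction of the Populations}

Take $h$ and $n$ as in \eqref{eq:scales}, and call the $n$ dyadic cubes of side $h$ \emph{strata}. Let $D$ be the largest power of two not exceeding $c_0Nr$. Here $c_0$ is a small constant, and we require $r\ge1/(c_0N)$. Divide the strata into $D$ \emph{regions} of $m=n/D$ strata each. Then $m\asymp R/r$ and $m\ge1/c_0$. Define $z$ and $\kappa$ as follows.
\begin{itemize}
\item If $\alpha\ge d/2$, let $z=1$ and $\kappa=m^{-1/4}$.
\item If $\alpha<d/2$, let $z$ be the least power of two with $z^{2\alpha+d}\ge m$, and let $\kappa=1$.
\end{itemize}
Divide each stratum into $L=z^d$ congruent cubes, called \emph{cells}, and put $q=1+\log_2L\le C\log N$.

Bisect each cell $l$ along the first coordinate. Let $\chi_l$ equal $1$ and $-1$ on the two halves and $0$ elsewhere, and let $t_l(\psi)$ be the average of $\psi\chi_l$ over the cell. For a vector $s$ of signs indexed by the cells, put
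\[
 \psi_s(x)=c_1\,e(x)^\alpha\sum_ls_l\chi_l(x),\qquad c_1=2^{-12},
\]
where $e(x)$ is the sup-norm distance from $x$ to the boundary of its half-cell. Then $\psi_s\in H^\alpha$ and $|\psi_s|\le c_1$. It has mean zero on every cell, and $t_l(\psi_s)=\theta s_l$ for a number $\theta$ with $c(h/z)^\alpha\le\theta\le c_1(h/z)^\alpha$.

Put $\delta=\kappa\theta$ and $\Theta=L/\kappa^2$. Since $Nh^{2\alpha}\le n=Dm$, in both cases we have
\begin{equation}\label{eq:params}
 \delta^2\ge c\rho_N(r),\qquad \frac{N\theta^2}{Dm}\le c_1^2,\qquad
 \frac{N\delta^2}{D}\le c_1^2\Theta,\qquad \sqrt m\le\Theta\le mL .
\end{equation}

To draw a group from $\sG_s$, choose a region uniformly, and then choose one of the following two types with equal probability. Densities are relative to the uniform distribution on the region.
\begin{description}
\item[Signal group.] The density is $1+\zeta\kappa\sum_ls_l\chi_l$, where $\zeta$ is a uniform sign.
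\item[Probe group.] Choose $b$ uniformly from the $q$ values $1,2,4,\dots,L$. Divide the cells of each stratum, in a fixed way, into blocks of $b$ cells. Independently in each block, choose a uniform cell $l$ and a uniform $U\in[-1,1]$. The density is $b(1+U\chi_l)$ on that cell and zero on the rest of the block.
\end{description}
The pooled distribution is uniform, and the law of the probe groups does not depend on $s$.

\subsection{Control of the Minimax Risk}

Give each group a label that records its region, whether its density has the form $1+\kappa\sum_l\sigma_l\chi_l$ for some signs $\sigma$, and, if so, the sign in the first cell. There are $3D$ labels, and the labeling does not use $s$. Almost surely it separates the probe groups and the two signal groups of each region.

Let $\psi\in S\cdot H^\alpha$. On a signal label, $f_\psi$ is constant. For a probe group with given region and $b$, $f_\psi(G)$ is an average of at least $m$ independent terms, each confined to an interval of length $Sh^\alpha$. Its mean is the average of $\psi$ over the region, whatever the value of $b$. So the variance of $f_\psi$ within any label is at most $S^2h^{2\alpha}/m\le S^2D/N$.

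Estimate $f_\psi$ on each label by the mean outcome, or by zero if the label is not observed. A label with probability $p$ and count $N'$ satisfies $p\,\E\{1(N'>0)/N'\}\le2/N$ and $p\Pr(N'=0)\le1/N$. The risk is therefore at most $CD/N$. This is at most $r$ when $c_0$ is small, so $r_N(\sH,\sG_s)\le r$ for every $s$.

\subsection{Functions with Small Loss}

From now on $s$ is uniformly random, the population is $\sG_s$, and $f_0=f_{\psi_s}$. For a region $v$, let
\[
 \sL_v(\psi)=\E_{G\sim\sG_s}\big[\min\{(f_\psi(G)-f_0(G))^2,1/4\}\mid G\text{ is in region }v\big].
\]
Since $|f_0|\le1/2$ and $B\ge1$, the clipped loss of $\psi$ is at least $D^{-1}\sum_v\sL_v(\psi)$.

Fix $v$. All sums over $l$ below run over its $mL$ cells. Let $\bar\psi$ be the average of $\psi$ over the region, and put $Z_\sigma(\psi)=(mL)^{-1}\sum_l\sigma_lt_l(\psi)$. With $\sigma$ a uniform sign vector, define
\[
 \sE=\big\{\psi:\ |\bar\psi|\le\delta,\ \ \Pr\nolimits_\sigma(|Z_\sigma(\psi)|\ge\theta/2)\le4e^{-\Theta/32}\big\}.
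\]
This set does not depend on $s$. We claim that, with $c_2=10^{-4}$,
\begin{equation}\label{eq:claim}
 \sL_v(\psi)\le c_2\delta^2/q^3\quad\Longrightarrow\quad\psi\in\sE\ \text{ and }\ |Z_s(\psi)-\theta|\le\theta/2 .
\end{equation}

\paragraph{Bound from the Signal Groups}
The errors on the two signal groups are $\bar\psi\pm\kappa\{Z_s(\psi)-\theta\}$. Each of these groups has conditional probability $1/4$, so both errors are at most $\delta/2$ in absolute value. Hence $|\bar\psi|\le\delta/2$ and $|Z_s(\psi)-\theta|\le\theta/2$.

\paragraph{Bound from the Probe Groups}
Put $\varphi=\psi-\psi_s$, $\xi=\delta/(16q)$ and $x_l=t_l(\varphi)/(mL\xi)$. Let $\E_b$ denote expectation over probe groups in region $v$ with block size $b$. These have conditional probability $1/(2q)$, so $\E_b\min(f_\varphi^2,1/4)\le512c_2\xi^2$. Since $\xi\le1/4$, we have $1-\cos(y/\xi)\le\min(y^2,1/4)/(2\xi^2)$. Therefore
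\[
 |\E_be^{if_\varphi/\xi}|\ge1-256c_2 .
\]
On the other hand, the blocks are independent and $|\sin y/y|\le1-\min(y^2,1)/7$. Integrating over the variables $U$ gives
\[
 |\E_be^{if_\varphi/\xi}|\le\prod_{\text{blocks}}\frac1b\sum_{l\in\text{block}}\Big|\frac{\sin(bx_l)}{bx_l}\Big|
 \le\exp\Big\{-\frac17\sum_l\min(bx_l^2,1/b)\Big\}.
\]
It follows that
\[
 \sum_l\min(bx_l^2,1/b)\le1/2\qquad\text{for }b=1,2,4,\dots,L .
\]
The case $b=1$ shows that every $|x_l|<1$. If $|x_l|>1/L$, then one of these $b$ satisfies $1/b<|x_l|\le2/b$, and for it $\min(bx_l^2,1/b)\ge|x_l|/2$. Summing over $b$, and then using the case $b=L$, we get
\[
 \sum_{|x_l|>1/L}|x_l|\le q,\qquad \sum_{|x_l|\le1/L}x_l^2\le\frac1{2L}.
\]

We now split a Rademacher sum into large and small coordinates, as in \citet{montgomery1990}:
\[
 Z_\sigma(\psi)=\xi\sum_{|x_l|>1/L}\sigma_lx_l+\xi\sum_{|x_l|\le1/L}\sigma_lx_l+\frac{\theta}{mL}\sum_l\sigma_ls_l .
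\]
In absolute value, the first term is at most $\xi q\le\theta/16$. By Hoeffding's inequality, the second exceeds $\theta/8$ with probability at most $2\exp\{-L\theta^2/(64\xi^2)\}\le2e^{-\Theta}$. The third exceeds $\theta/4$ with probability at most $2e^{-mL/32}\le2e^{-\Theta/32}$. Thus $\psi\in\sE$, which proves \eqref{eq:claim}.

\subsection{Control of the Posterior}

We show that
\begin{equation}\label{eq:bad}
 \E\,\Pi_N(\sL_v>c_2\delta^2/q^3)\ge1/4,
\end{equation}
where the expectation includes $s$. If $\Pi(\sE)=0$, this follows from \eqref{eq:claim}. Otherwise, let $\mathcal D'$ be the data with the signal groups of region $v$ and their outcomes removed. Let $\nu$ be the $\eta$-posterior given $\mathcal D'$, conditioned on $\sE$.

\paragraph{The Remaining Data}
Consider the modified law of $(s,\mathcal D')$ under which the outcomes of the probe groups in region $v$ are pure noise. Under this law, the signs of $s$ in region $v$ are independent of $\mathcal D'$. The definition of $\sE$ and Markov's inequality then show that
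\begin{equation}\label{eq:nu}
 \nu(|Z_s|\ge\theta/2)\le32e^{-\Theta/32}
\end{equation}
with modified probability at least $7/8$.

We have $\E_bf_0^2\le\theta^2/m$. So the Kullback--Leibler divergence between the true and modified laws is at most $N\theta^2/(4Dm)\le c_1^2$, by \eqref{eq:params}. By Pinsker's inequality, \eqref{eq:nu} holds with true probability at least $3/4$.

\paragraph{The Removed Data}
Let $N_v$ be the number of removed groups, and let $W_+$ and $W_-$ be the sums of their errors $\varepsilon_i$ for $\zeta=1$ and $\zeta=-1$. On $\sE\cap\{|Z_s|\le3\theta/2\}$, both signal errors are at most $4\delta$ in absolute value. On this set, the log-likelihood ratio of the removed data against the truth is bounded in absolute value by
\[
 \Xi=8N_v\delta^2+4\delta(|W_+|+|W_-|).
\]
By \eqref{eq:params},
\[
 \E\,\Xi\le4N\delta^2/D+4\sqrt{N\delta^2/D}\le8c_1\Theta .
\]
Hence $\Xi\le\Theta/128$ with probability at least $3/4$.

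\paragraph{Conclusion}
Both events hold with probability at least $1/2$. When they do, \eqref{eq:claim} gives
\[
 \frac{\Pi_N(\sL_v\le c_2\delta^2/q^3)}{\Pi_N(\sE\cap\{|Z_s|<\theta/2\})}
 \le e^{2\Xi}\,\frac{32e^{-\Theta/32}}{1-32e^{-\Theta/32}}\le1,
\]
provided that $c_0$ is small, since $\Theta\ge c_0^{-1/2}$. The two sets are disjoint by \eqref{eq:claim}, so the numerator is at most $1/2$. This proves \eqref{eq:bad}.

Averaging \eqref{eq:bad} over $v$ shows that the mean over $s$ of $\Risk(\Pi,f_{\psi_s},\sG_s)$ is at least $c_2\delta^2/(4q^3)$. Some $s$ attains this bound. The result follows from \eqref{eq:params}, since $q\le C\log N$ in general and $q=1$ when $\alpha\ge d/2$. \qed

\medskip
The same argument rules out faster contraction in probability. By \eqref{eq:bad}, for some $s$ the posterior gives expected mass at least $1/8$ to functions whose loss exceeds $c_2\delta^2/q^3$ on at least one eighth of the regions.

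\section{Proof of Theorem~\ref{thm:variation}}\label{app:variation}

Let $\sA=\{V\phi:\phi\in\Phi_0\}$, $K=\lfloor2Nr_N(\sF,\sG)\rfloor+1$ and $\lambda=\pi^2K^2/N$. For any $a_1,\dots,a_K\in\sA$, Lemma~\ref{lem:vt} applies to $a_1/K,\dots,a_K/K$. It shows that the Gram matrix of $a_1,\dots,a_K$ satisfies $\tr\{\Gamma(\Gamma+\lambda I)^{-1}\}\le K/2$.

By Lemma~\ref{lem:sparse}(i), each $f_0\in\sF$ has an approximation $g$ using at most $2K$ features, with coefficients of $\ell_1$ norm at most $3V$, such that $\|g-f_0\|^2\le3\pi^2K/N$. Every feature is a Lipschitz function of at most $d$ probabilities $G(O)$. Hence $\E\{\phi(\Ghat)-\phi(G)\}^2\le C/M$, and so $\E\{g(\Ghat)-g(G)\}^2\le C/M$. Lemma~\ref{lem:post} now bounds the risk by $C\{K\log(NP)/N+1/M\}$. \qed

\section{Proof of Theorem~\ref{thm:kernel}}

\paragraph{All Estimators}
With $K$ and $\lambda$ as in Appendix~\ref{app:variation}, Lemma~\ref{lem:sparse}(i) gives $w_K^2\le2\lambda$. Therefore $\Delta_N\le(1+2\pi^2)K/N\le C(r_N+1/N)$.

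Conversely, apply Lemma~\ref{lem:sparse}(ii) with $w^2=w_m^2+1/N$ and conclude as in Appendix~\ref{app:variation}. Minimizing over $m$ bounds the posterior risk by $C\{\Delta_N\log(NP)+1/M\}$. When $M=\infty$, Jensen's inequality gives the same bound for the posterior mean of $[f]_B$. A suitable prior exists by Proposition~\ref{prop:priors}, so this bounds $r_N$.

\paragraph{Linear Estimators}
Let $\sum_iY_ih_i$ have maximum risk $\varrho<\infty$. Taking $f_0=0$ gives $\sum_i\E\|h_i\|^2\le\varrho$. The mean of the estimator at $f_0=f$ is
\[
 \mathsf Lf=\int f(G)H(G)\,\sG(dG),\qquad H(G)=\sum_i\E(h_i\mid G_i=G).
\]
The squared Hilbert--Schmidt norm of $\mathsf L$ is $\int\|H\|^2d\sG\le N\varrho$. We can therefore write $\mathsf L=\mathsf L_1+\mathsf L_2$, where $\mathsf L_1$ has rank at most $4N\varrho$ and $\mathsf L_2$ has operator norm at most $1/2$.

For $f\in\sF$, the bias satisfies $\|f-\mathsf Lf\|\le\sqrt\varrho$. Hence
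\[
 \|f-(I-\mathsf L_2)^{-1}\mathsf L_1f\|=\|(I-\mathsf L_2)^{-1}(f-\mathsf Lf)\|\le2\sqrt\varrho .
\]
Thus $w_m^2\le4\varrho$ for $m=\lfloor4N\varrho\rfloor+1$, and $\Delta_N^{\rm lin}\le8\varrho+1/N$.

Conversely, let $e_1,\dots,e_m$ be an orthonormal basis of a subspace $E$. The linear estimator $N^{-1}\sum_{i,k}Y_ie_k(G_i)e_k$ has risk at most $(1+B^2)m/N+\dist(f_0,E)^2$. Optimizing over $E$ and $m$ completes the proof. \qed

\section{Proofs of the Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:post}}

The bound is trivial if $K>N$. Otherwise, put $e_f=f(\Ghat)-f_0(G)$, let $e_{fi}$ be its value on group $i$, and define
\[
 \ell(f)=\sum_i(\varepsilon_ie_{fi}-e_{fi}^2/2),\qquad
 \mathsf D(f)=-\log\E\exp\{-\eta(1-\eta)e_f^2/2\}.
\]
Then $\Pi_N\propto e^{\eta\ell}\,\Pi$ and $\E e^{\eta\ell(f)+N\mathsf D(f)}=1$. Since $-\log x\ge1-x$, we have $\mathsf D(f)\ge c\,\E\min(e_f^2,4B^2)$, which is at least $c$ times the clipped loss of $f$. By Jensen's inequality,
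\[
 N\int\mathsf D\,d\Pi_N\le\log\int e^{\eta\ell+N\mathsf D}d\Pi-\log\int e^{\eta\ell}d\Pi .
\]
The first term on the right has expectation at most zero.

For the second term, let $\epsilon^2=2\E e_g^2+2/N$ and $U=\{f:\E e_f^2\le\epsilon^2\}$. Restricting the integral to $U$ and applying Jensen's inequality again gives
\[
 \E\log\int e^{\eta\ell}d\Pi\ge\log\Pi(U)-\eta N\epsilon^2/2 .
\]
By Assumption~\ref{ass:thick}, $\log\Pi(U)\ge-CK\log(NP)$. \qed

\subsection{Proof of Lemma~\ref{lem:vt}}

Give $u$ the prior density $\prod_k\cos^2(\pi u_k/2)$ on $[-1,1]^K$. It vanishes on the boundary and has Fisher information $\pi^2I$. The Fisher information of the data about $u$ is $N\Gamma$. The van Trees inequality \citep{vantrees1968,gill1995} states that every estimator $\widehat u$ satisfies
\[
 \E(\widehat u-u)(\widehat u-u)^\top\succeq(N\Gamma+\pi^2I)^{-1}.
\]
Projecting $\widehat f$ onto the span of the $a_k$ does not increase its loss. We may thus write $\widehat f=\sum_k\widehat u_ka_k$, with loss $(\widehat u-u)^\top\Gamma(\widehat u-u)$. Its Bayes risk is at least $\tr\{\Gamma(N\Gamma+\pi^2I)^{-1}\}$. \qed

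\subsection{Proof of Lemma~\ref{lem:sparse}}

The proof combines a choice of maximal volume with Maurey's sampling argument \citep{pisier1981}. Related volume arguments are used by \citet{li2024} to bound greedy approximation errors by entropy numbers.

For (i), choose $a_1,\dots,a_K\in\sA$ such that $\det(\Gamma+\lambda I)$ is at least $2/3$ of its supremum over $K$-tuples. We have
\[
 \lambda\tr(\Gamma+\lambda I)^{-1}=K-\tr\{\Gamma(\Gamma+\lambda I)^{-1}\}\ge K/2 .
\]
So some diagonal entry of $(\Gamma+\lambda I)^{-1}$, say the last, is at least $1/(2\lambda)$. For $a\in\sA$, the Schur complement formula gives
\[
 \Sigma(a):=\frac{\det\{\Gamma(a_1,\dots,a_{K-1},a)+\lambda I\}}{\det\{\Gamma(a_1,\dots,a_{K-1})+\lambda I\}}
 =\lambda+\min_{y\in\Reals^{K-1}}\Big\{\Big\|a-\sum_ky_ka_k\Big\|^2+\lambda|y|_2^2\Big\}.
\]
The last diagonal entry equals $1/\Sigma(a_K)$, so $\Sigma(a_K)\le2\lambda$. By the choice of the tuple, $\Sigma(a)\le3\lambda$ for all $a\in\sA$. Thus
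\[
 a=\sum_{k<K}y_k(a)a_k+e(a),\qquad\|e(a)\|^2+\lambda|y(a)|_2^2\le2\lambda,
\]
which proves the first assertion.

Now let $f$ be a finite absolutely convex combination. Write $f=\E(\zeta a)$ for a random pair $(\zeta,a)\in[-1,1]\times\sA$. Draw $K$ independent copies of the pair, denote their averages by bars, and put
\[
 y^*=\E\{\zeta y(a)\}-\overline{\zeta y(a)},\qquad g=\overline{\zeta a}+\sum_{k<K}y^*_ka_k .
\]
Then $g-f=\overline{\zeta e(a)}-\E\{\zeta e(a)\}$, so $\E\{\|g-f\|^2+\lambda|y^*|_2^2\}\le2\lambda/K$. Some realization therefore has $\|g-f\|^2\le2\lambda/K$ and $|y^*|_1\le\sqrt2$. Passing to the closure at most changes $2\lambda/K$ to $3\lambda/K$.

For (ii), take $K=4m$ and $\lambda=4w^2$. For any $K$-tuple, the eigenvalues of $\Gamma$ after the $m$ largest sum to at most $Kw^2$. Hence $\tr\{\Gamma(\Gamma+\lambda I)^{-1}\}\le m+Kw^2/\lambda=K/2$, and (i) applies. \qed

\section{Proof of Proposition~\ref{prop:priors}}

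Let $\delta=c'N^{-11}$ for a small constant $c'$. Say that a tree \emph{matches} an orthant $O$ if its only splits lie on the leftmost branch, use each variable of $O$ once, and have cutpoints within $\delta$ of those of $O$. The variables are distinct, so each cutpoint is uniform on $[0,1]$. A match therefore has probability at least $c(\delta/P)^d$. The leftmost leaf $O'$ of a matching tree satisfies
\[
 \E\{\Ghat(O)-\Ghat(O')\}^2\le\bar G(O\triangle O')\le d\delta .
\]
Since $\sum_k|\beta_k|\le N^5$, replacing every orthant in $g$ by such a leaf changes $g(\Ghat)$ by at most $1/(2\sqrt N)$ in root mean square. This holds for all $\sG$ and $M$.

\paragraph{Sum of Trees}
Require that $T=K$, that tree $k$ match the $k$th orthant, and that $\sigma_\mu/\sqrt K\in[N^4,2N^4]$. This has probability at least $e^{-CK\log(NP)}$. Require further that each of the at most $K(d+1)$ leaf values be within $N^{-3/2}/2$ of its target. The target is $\beta_k$ for the leftmost leaf of tree $k$ and zero for the other leaves. These events are conditionally independent, and each has probability at least $cN^{-6}$. They add an error of at most $1/(2\sqrt N)$, as required.

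\paragraph{Random Trees with a Horseshoe}
There are at most $(CP/\delta)^d$ orthants with cutpoints on a grid of mesh $\delta/2$. Apply a union bound to these, with tolerance $\delta/2$. If $T_0\ge(NP)^a$ for a large constant $a$, then with probability at least $1-1/N$ every orthant is matched by a tree in the pool. A tree has finite expected size, so $p\le CNT_0$ with probability at least $1-1/N$.

On these two events, the target coefficient vector has at most $K$ nonzero entries, each bounded by $N^5$. It suffices that every coefficient be within $u=1/(2p\sqrt N)$ of its target. The event $\lambda_0\in[u/(4p),u/(2p)]$ has probability at least $cu/p$. Condition on such a $\lambda_0$.

Each coefficient satisfies $\Pr(|\beta_j|>u)\le\lambda_0/u\le1/(2p)$, so all zero targets are met with probability at least $1/2$. For a nonzero target, require $\lambda_0\lambda_j\in[N^5,2N^5]$, which has probability at least $c\lambda_0N^{-5}$. The target is then met with probability at least $cuN^{-5}$. The product of these probabilities is at least $e^{-CK\log(NP)}$.

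\paragraph{Nonlinear DistBART}
Work on the same two events. For a feature $\prod_jF\{(c_j-G(O_j))/\tau\}$, require an outer tree to split only along its leftmost branch, on pool leaves matching the $O_j$, with cutpoints within $\delta$ of the $c_j$. This has probability at least $c(\delta/p)^d$. Since $F$ is Lipschitz, the weight of the leftmost leaf is within $C\sqrt\delta$ of the feature in root mean square. For small $c'$, the total change in $g(\Ghat)$ is again at most $1/(2\sqrt N)$. The leaf weights of a soft tree are nonnegative and sum to one, so the number of trees, the scale and the leaf values are handled exactly as for the sum-of-trees prior. \qed

\end{document}
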